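\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{definition}[equation]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\Tl}{T_{\mathrm{loc}}}
\newcommand{\Tg}{T_{\mathrm{glob}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\spn}{span}

\title[Observation Horizons for Partial Trajectories]{Observation Horizons for the Generic Recovery of Linear Dynamics from Partial Trajectories}
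\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An unknown matrix $A\in\R^{n\times n}$ evolves $m$ unknown initial states, which form a matrix $X_0$ of rank $r$. Each trajectory is recorded without noise on its own fixed set of coordinates at times $0,\dots,T$. Gong proved generic local identifiability of $(A,X_0)$ conditionally on a Jacobian rank certificate, and characterized global identifiability when $r$ basis trajectories are recorded in full. We remove both hypotheses. A generic pair is globally identifiable at some horizon if and only if the bipartite sampling graph is connected. The least horizons for generic local and global identifiability then differ by at most one. For every connected pattern we locate these horizons within one step if $r=\min\{n,m\}$, and within $r+2\log_2r+5$ steps for arbitrary $r$. The latter estimate is asymptotically exact when $r=o(\sqrt n)$. If $2r\le m$, the graph satisfies a balance condition on its cuts, and all coordinates are recorded on the same number of trajectories, at most $r$, then the parameter count gives the horizon within $2\log_2r+7$ steps.
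\end{abstract}

\maketitle

\section{Introduction}

A large dynamical system can seldom be recorded at all of its coordinates at once. It is often possible, however, to repeat an experiment with the sensors in new positions and to let each repetition run for some time. One then has to decide where the sensors should go and how long they should record.

Dynamical sampling~\cite{ADK} studies this exchange of space for time, classically for an evolution $x_{t+1}=Ax_t$ with known $A$. Gong~\cite{Gong} considered a version in which both $A\in\R^{n\times n}$ and the initial states are unknown. The initial states are the columns of
\[
X_0=UV^\top,\qquad U\in\R^{n\times r},\quad V\in\R^{m\times r},\quad \operatorname{rank}X_0=r.
\]
Given a pattern $\Omega\subseteq[n]\times[m]$ of $s$ sensors, the data are
\begin{equation}\label{eq:data}
y_{ki}(t)=(A^tX_0)_{ki},\qquad (k,i)\in\Omega,\quad t=0,\dots,T.
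\end{equation}
The pair $(A,X_0)$ has $d=n^2+r(n+m-r)$ degrees of freedom, so generic recovery requires $(T+1)s\ge d$.

The general theorem of~\cite[Section 3.3]{Gong} is conditional: if the Jacobian of the data has rank $d$ at one point, then a generic pair is locally identifiable. This certificate is verified there, and global recovery is proved, only for patterns containing $r$ fully observed trajectories. Other patterns are left as an open problem. We determine which patterns admit a certificate at some horizon, bound that horizon from both sides, and strengthen the conclusion to global recovery.

\subsection{Main contributions}
Regard $\Omega$ as a bipartite graph $G$. Let $\Tl$ and $\Tg$ be the least horizons at which a generic pair is locally and globally identifiable. Section~\ref{sec:setting} attaches two numbers to a connected pattern: $\sigma$, which is essentially the strength of $G$, and an analogue $\beta$ that depends on $r$.
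\begin{enumerate}[leftmargin=2em]
\item The horizons are finite exactly when $G$ is connected. In that case $\Tg\le\min\{n,\Tl+1\}$ (Theorem~\ref{thm:conn}).
\item If $G$ is connected and $r=\min\{n,m\}$, then each horizon equals $\lceil n/\sigma\rceil-1$ or $\lceil n/\sigma\rceil$ (Theorem~\ref{thm:max}). Both values occur.
\item Our main result, Theorem~\ref{thm:main}, states that for every connected $G$ and every rank
\[
\frac n\beta-1\le\Tl\le\Tg\le\Big\lceil\frac{n-r}{\beta}\Big\rceil+\Big\lceil\frac r\sigma\Big\rceil+2\lfloor\log_2r\rfloor+3.
\]
The two sides differ by $O(r)$, uniformly in $n$, $m$ and $G$.
\item Let $2r\le m$. For balanced patterns in which all coordinates have the same degree, at most $r$, both horizons equal $d/s+O(1+\log r)$ (Corollary~\ref{cor:count}). An asymptotic version holds for random patterns in a corresponding range of densities (Corollary~\ref{cor:random}).
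\end{enumerate}
All results concern exact data and generic pairs. For arbitrary patterns and ranks between order $\sqrt n$ and $\min\{n,m\}$, the bounds in (3) need not be of the same order. We do not know whether the logarithmic term is necessary.

\subsection{Related work}
\subsubsection{Dynamical sampling and system identification}
The closest work is~\cite{Gong}, whose model and notions of identifiability we adopt. Prony and Krylov methods for unknown evolution operators appear in~\cite{AK,Tang}. Recordings on different coordinate sets are combined through covariances in~\cite{NTM} and through known random inputs in~\cite{ZCL}. With known inputs and a stable controllable system, it is enough that each coordinate be seen on some trajectory~\cite{ZCL}. In our model there are no inputs, and coverage has to be replaced by connectivity.

\subsubsection{Completion problems and algebraic tools}
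Once $A$ is diagonalized, \eqref{eq:data} is a polyadic tensor decomposition with missing fibers. S{\o}rensen and De Lathauwer~\cite{SDL} reduce such decompositions to an eigenvalue problem and matrix completion. Our bound $\Tg\le n$ follows that route, using the standard completion of rank-one matrices along a connected graph~\cite{KTT}. The use of one further derivative to pass from local to global identifiability is familiar for differential models~\cite{HOPY}. Theorem~\ref{thm:conn} thus adapts known ideas. The main novelty lies in the two-sided estimates, which reach horizons far below $n$.

The count behind $\sigma$ parallels Tay's count for body--bar frameworks~\cite{Tay}. Our upper bounds differentiate one relation among the measurements to produce many others, in the spirit of the Grauert--M\"ulich argument for vector bundles. For low rank we also use Lov\'asz's formula for generic hyperplane sections~\cite{Lov,RW}, and the principle of rank concentration from polynomial identity testing~\cite{ASS,FSS,AFGS}.

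\subsection{Paper organization}
Section~\ref{sec:setting} treats connectivity and defines $\sigma$ and $\beta$. Sections~\ref{sec:max} and~\ref{sec:low} give the results for maximal and arbitrary rank. Section~\ref{sec:ex} contains examples on sharpness. The proofs are in the appendices.

\section{Problem setting}\label{sec:setting}

\subsection{Observation map and minimal horizons}
Fix $1\le r\le\min\{n,m\}$, and let $\Psi_T(A,X_0)$ be the vector of data~\eqref{eq:data}. A pair is \emph{globally identifiable} if no other pair with initial matrix of rank $r$ has the same image under $\Psi_T$. It is \emph{locally identifiable} if this holds within some neighborhood. A property is \emph{generic} if it holds off the zero set of a polynomial that does not vanish on the whole parameter space.

Let $\Tl$ and $\Tg$ be the least $T$ for which local, respectively global, identifiability is generic, with value $\infty$ if there is none. By the constant-rank theorem, the certificate of~\cite{Gong} exists exactly when $T\ge\Tl$. Each upper bound on $\Tg$ below is proved by showing that the entries of $A$ and $X_0$ are rational functions of the data.

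\subsection{Connectivity of the sampling graph}
The graph $G$ has $n$ coordinate vertices, $m$ trajectory vertices, and edge set $\Omega$. We write $\delta$ and $\Delta$ for the least and the greatest degree of a \emph{coordinate} vertex.

\begin{theorem}\label{thm:conn}
If $G$ is disconnected, then $\Tl=\Tg=\infty$. If $G$ is connected, then
\[
\Tl\le\Tg\le\min\{n,\Tl+1\}.
\]
\end{theorem}

Hence, when the horizon is unrestricted, the least number of sensors for generic recovery is $n+m-1$, whatever the rank. The bound $n$ is attained for $r=1$, because $rT\ge n$ is necessary~\cite[Section 2.2]{Gong}.

\subsection{Edge cuts and subspace cuts}
Let $G$ be connected. For $F\subseteq\Omega$, let $\kappa(F)$ be the number of components of the graph with all $n+m$ vertices and edge set $F$. Put
\begin{equation}\label{eq:sigma}
\sigma=\min\left\{\frac{s}{n+m},\ \min_{\kappa(F)>1}\frac{|\Omega\setminus F|}{\kappa(F)-1}\right\}.
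\end{equation}
The inner minimum is the strength of $G$, which is computable in polynomial time~\cite{Cun}. We have $1-\frac1{n+m}\le\sigma\le\delta$, and so $r/\sigma\le r+1$.

We call $G$ \emph{balanced} if it is connected and $\sigma=s/(n+m)$. Every spanning tree has at least $\kappa(F)-1$ edges outside $F$. Averaging over spanning trees shows that a connected edge-transitive graph has strength $s/(n+m-1)$, and is therefore balanced. A $\Delta$-regular, $\Delta$-edge-connected graph is also balanced, since a partition into $q\ge2$ parts cuts at least $q\Delta/2$ edges.

The second parameter records the dependence among the trajectories. For $V\in\C^{m\times r}$ with rows $v_i^\top$, let
\[
E_k=\spn\{v_i:(k,i)\in\Omega\}\subseteq\C^r,\qquad k\in[n].
\]

\begin{definition}
A \emph{subspace cut} consists of disjoint nonempty sets $R_1,\dots,R_q\subseteq[n]$ and nonzero subspaces $H_1,\dots,H_q\subseteq\C^r$, where $q\ge0$. Its cost and gain are
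\begin{align*}
c&=\sum_{k=1}^n\dim E_k-\sum_{a=1}^q\sum_{k\in R_a}\dim(E_k\cap H_a),\\
\nu&=n+r-1-\sum_{a=1}^q\big(|R_a|+\dim H_a-1\big).
\end{align*}
For generic $V$, let $\beta$ be the minimum of $c/\nu$ over all subspace cuts with $\nu>0$.
\end{definition}

There are finitely many possible pairs $(c,\nu)$, and each occurs on a constructible set of matrices $V$. Thus $\beta$ depends only on $G$ and $r$. Taking $R_1=[n]\setminus\{k\}$ and $H_1=\C^r$, or $q=0$ if $n=1$, gives $\beta\le\min\{r,\delta\}$. We show in Appendix~\ref{app:low} that $\beta>0$.

Informally, a subspace cut discards $c$ linear combinations of the sensors, after which each eigenvalue of $A$ carries at least $\nu$ undetermined parameters.

\section{Identifiability for initial states of maximal rank}\label{sec:max}

When the rank imposes no constraint, the graph determines both horizons to within one step.

\begin{theorem}\label{thm:max}
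If $G$ is connected and $r=\min\{n,m\}$, then
\[
\Big\lceil\frac n\sigma\Big\rceil-1\le\Tl\le\Tg\le\Big\lceil\frac n\sigma\Big\rceil.
\]
\end{theorem}

Applied to $r$ basis trajectories, the theorem shows that they need not be fully observed.

\begin{corollary}\label{cor:basis}
Let $r$ be arbitrary, and let $\mathcal I\subseteq[m]$ have $r$ elements. Suppose that the subgraph on $\mathcal I$ and all coordinates is connected, with parameter $\sigma_{\mathcal I}$. If
\[
T\ge n/\sigma_{\mathcal I},\qquad (T+1)\deg i\ge r\quad(i\notin\mathcal I),
\]
then $\Tg\le T$.
\end{corollary}

For fully observed basis trajectories, $n/\sigma_{\mathcal I}=n/r+1$. This is the generic condition of~\cite[Section 4.2]{Gong} up to one time step.

\section{Global identifiability for low-rank initial states}\label{sec:low}

\subsection{Arbitrary connected patterns}

\begin{theorem}\label{thm:main}
For every connected $G$ and every $1\le r\le\min\{n,m\}$,
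\begin{equation}\label{eq:main}
\frac n\beta-1\le\Tl\le\Tg\le\Big\lceil\frac{n-r}{\beta}\Big\rceil+\Big\lceil\frac r\sigma\Big\rceil+2\lfloor\log_2r\rfloor+3.
\end{equation}
In particular, $\Tg\le n/\beta+r+2\log_2r+4$. If $r=o(\sqrt n)$, then both horizons are $(1+o(1))\,n/\beta$, uniformly in $m$ and $G$.
\end{theorem}

The two ceilings in~\eqref{eq:main} come from two groups of eigenvalues. In the proof, $r$ eigenvalues account for the unknown factor $V$, and the other $n-r$ are treated as if $V$ were known.

\subsection{Near sufficiency of the measurement count}
The next estimate gives an upper bound that involves only the graph.

\begin{proposition}\label{prop:beta}
Let $G$ be connected, with $\Delta\le r$ and $r+\Delta\le m$. Then
\[
\frac1\beta\le\frac{1-\theta}{\delta}+\frac\theta\sigma,\qquad\text{where }\theta=\frac{r+\Delta}{m}.
\]
\end{proposition}

\begin{corollary}\label{cor:count}
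Let $2r\le m$, and let $G$ be balanced with $\delta=\Delta\le r$. Then
\[
\frac ds-1\le\Tl\le\Tg\le\frac ds+2\log_2r+6.
\]
\end{corollary}

These patterns have $s\le nr$ sensors in total, whereas $r$ fully observed trajectories already use $nr$.

\begin{corollary}\label{cor:random}
Fix $\eps>0$. Include each pair $(k,i)$ in $\Omega$ independently with probability $\rho$. Suppose that
\[
2r\le m,\qquad \rho m\le(1-\eps)r,\qquad \frac{\rho\min\{n,m\}}{\log(n+m)}\to\infty.
\]
Then, with probability tending to one, both horizons equal $(1+o(1))\,d/s+O(\log r)$.
\end{corollary}

\section{Examples}\label{sec:ex}

\subsection{Both values occur at maximal rank}
For the complete pattern with $n=m=r$, we have $n/\sigma=2$ and $\Tl=\Tg=1$.

Now take $n=r=8$ and $m=13$. Observe coordinates $1,\dots,5$ on five trajectories, and coordinates $5,\dots,8$ on the other eight. The graph consists of $K_{5,5}$ and $K_{4,8}$ joined at a vertex, so its strength is $\min\{25/9,32/11\}$. Hence $\sigma=57/21$ and $\lceil n/\sigma\rceil=3$.

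Let $Y_t$ be the observed $5\times5$ block at time $t$. The matrix $\left[\begin{smallmatrix}Y_0&Y_1\\Y_1&Y_2\end{smallmatrix}\right]$ has rank at most $8$, and $Y_0$ is generically invertible. Thus $Y_2-Y_1Y_0^{-1}Y_1$ has rank at most $3$, so it lies in a variety of dimension $21$. The image of $\Psi_2$ therefore has dimension at most $50+21+96=167$, while $d=168$. It follows that $\Tl=\Tg=3$, although $G$ is balanced and $(T+1)s\ge d$ holds at $T=2$.

\subsection{An error of order $r$ can occur}
Take $r$ fully observed trajectories and one more trajectory with a single sensor. All $E_k$ equal $\C^r$, so $\beta$ is the same as for the complete $n\times r$ pattern. That pattern has horizon $\lceil n/r\rceil$ by~\cite[Section 4.2]{Gong}, and~\eqref{eq:main} gives $n/\beta\le\lceil n/r\rceil+1$. The last trajectory has $r$ unknown coefficients, which forces $\Tl\ge r-1$. The asymptotic formula in Theorem~\ref{thm:main} therefore fails for $r=\lceil2\sqrt n\rceil$.

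\appendix

\section{Proof of the connectivity criterion}

We work over $\C$. Let $K$ be the function field of the irreducible $d$-dimensional variety of pairs $(A,X_0)$ with $\operatorname{rank}X_0\le r$. The real pairs of rank $r$ are Zariski dense in this variety. Let $K_T\subseteq K$ be the subfield generated over $\C$ by the data~\eqref{eq:data}.

By the Jacobian criterion, $\trdeg K_T$ is the generic rank of $D\Psi_T$. Hence $T\ge\Tl$ if and only if $K$ is algebraic over $K_T$. If $K_T=K$, there is a polynomial identity
\[
h(\Psi_T)\cdot(A,X_0)=g(\Psi_T),\qquad h\circ\Psi_T\not\equiv0,
\]
valid on the whole variety. Every pair with $h(\Psi_T)\ne0$ is then globally identifiable, so $\Tg\le T$.

We use the dominant parameterization $A=P\operatorname{diag}(\lambda)P^{-1}$, $X_0=PBV^\top$. Write $p_j=(p_{kj})_k$ for the columns of $P$ and $b_j^\top$ for the rows of $B\in\C^{n\times r}$. Then
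\begin{equation}\label{eq:modal}
y_{ki}(t)=\sum_{j=1}^n\lambda_j^t\,p_{kj}w_{ji},\qquad w_{ji}=b_j^\top v_i.
\end{equation}
We call $(\lambda_j,p_j,b_j)$ the variables of \emph{mode} $j$. The derivation
\[
\partial=\sum_{k,j}\lambda_jp_{kj}\frac{\partial}{\partial p_{kj}}
\]
satisfies $\partial y_{ki}(t)=y_{ki}(t+1)$.

\begin{lemma}\label{lem:der}
Let $M'\subseteq M$ be subfields of a field of characteristic zero with a derivation $\partial$. If $M$ is algebraic over $M'$ and $\partial M'\subseteq M$, then $\partial M\subseteq M$.
\end{lemma}

\begin{proof}
Let $f=\sum_af_az^a$ be the minimal polynomial of $y\in M$ over $M'$. Then $f'(y)\ne0$, and $f'(y)\,\partial y=-\sum_a(\partial f_a)y^a\in M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conn}]
Suppose that $G$ is disconnected, and choose a component. Let $D_1\in\R^{n\times n}$ and $D_2\in\R^{m\times m}$ be diagonal, with entry $1+\eps$ at the vertices of this component and $1$ elsewhere. The pair $(D_1AD_1^{-1},D_1X_0D_2^{-1})$ has states $D_1A^tX_0D_2^{-1}$, and hence the same data as $(A,X_0)$. Some $(k,i)\in[n]\times[m]$ has exactly one end in the component. So the two pairs differ whenever $\eps\ne0$ and $X_0$ has no zero entry. Thus $\Tl=\infty$.

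Now let $G$ be connected. We show that $K_n=K$. Choose an edge $(k,i_k)$ at each coordinate $k$. The matrix
\[
\big(y_{ki_k}(t)\big)_{k\in[n],\,0\le t<n}=\big(p_{kj}w_{ji_k}\big)_{k,j}\,\big(\lambda_j^t\big)_{j,t}
\]
has nonzero determinant. Solving the Cayley--Hamilton equations for these $n$ sequences shows that the characteristic polynomial $\chi$ of $A$ lies in $K_n[z]$. In particular, all power sums $\pi_a=\sum_j\lambda_j^a$ lie in $K_n$.

For any $(k,i)\in[n]\times[m]$, let $f_{ki}=\sum_{a<n}f_{ki,a}z^a$ be the polynomial with $f_{ki}(\lambda_j)=p_{kj}w_{ji}$ for all $j$. Then
\[
y_{ki}(t)=\sum_{a<n}f_{ki,a}\pi_{a+t},\qquad f_{ki}f_{k'i'}\equiv f_{ki'}f_{k'i}\pmod\chi.
\]
The determinant of $(\pi_{a+t})_{a,t<n}$ is the discriminant of $\chi$, which is nonzero. So for every edge, $f_{ki}$ has coefficients in $K_n$. It is a unit of $K_n[z]/(\chi)$, since it vanishes at no $\lambda_j$. By the congruence and induction along a path from $k$ to $i$, the same holds for every pair $(k,i)$. Hence all entries of all $A^tX_0$ lie in $K_n$. So do the entries of $A=[x_1,\dots,x_n][x_0,\dots,x_{n-1}]^{-1}$, where $(x_t)$ is the first trajectory.

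Finally, let $T=\Tl$. Lemma~\ref{lem:der} applies to $K_T\subseteq K_{T+1}$. So $K_{T+1}$ is stable under $\partial$, and it contains $K_n=K$.
\end{proof}

\section{Proofs for maximal rank}

We allow any number of modes, since this will be needed for low rank.

\begin{proposition}\label{prop:free}
Let $G$ be connected and $\ell\ge1$. Put $y_{ki}(t)=\sum_{j=1}^\ell\lambda_j^tp_{kj}w_{ji}$, where all $\lambda_j,p_{kj},w_{ji}$ are independent variables. For $F\subseteq\Omega$, let $L_F=\C(y_e(t):e\in F,\ t\ge0)$. Let $M=\C(y_e(t):e\in\Omega,\ t\le T)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\trdeg L_\Omega=\ell(n+m)$.
\item If $L_\Omega$ is algebraic over $M$, then $T+1\ge\ell/\sigma$.
\item If $T\ge\ell/\sigma$, then $M=L_\Omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $e\in F$. The Hankel matrix $(y_e(a+b))_{a,b<\ell}$ has nonzero determinant, so Prony's equations give $\prod_j(z-\lambda_j)\in L_F[z]$. By Vandermonde inversion, the algebraic extension $L_F(\lambda_1,\dots,\lambda_\ell)$ is generated by the $\lambda_j$ and the monomials $p_{kj}w_{ji}$ with $(k,i)\in F$. For each $j$, the exponent matrix of these monomials is the incidence matrix of the bipartite graph $F$, of rank $n+m-\kappa(F)$. Thus $\trdeg L_F=\ell(n+m+1-\kappa(F))$ for $F\neq\emptyset$. This proves (i) and gives
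\begin{equation}\label{eq:rel}
\trdeg(L_\Omega/L_F)=
\begin{cases}
\ell(\kappa(F)-1),&F\ne\emptyset,\\
\ell(n+m),&F=\emptyset.
\end{cases}
\end{equation}
Under the hypothesis of (ii), the left side is at most $(T+1)|\Omega\setminus F|$ for every $F$. This proves (ii).

For (iii), attach a derivation to each vertex:
\[
\partial_k=\sum_j\lambda_jp_{kj}\frac\partial{\partial p_{kj}},\qquad
\partial^i=\sum_j\lambda_jw_{ji}\frac\partial{\partial w_{ji}}.
\]
Each sends $y_e(t)$ to $y_e(t+1)$ if its vertex lies on $e$, and to $0$ otherwise. In particular, each preserves every $L_F$. Put $\partial=\sum_k\partial_k$.

Let $F$ be the set of edges $e$ such that $y_e(t)\in M$ for all $t\geq0$. Suppose that $F\ne\Omega$, and consider the $T|\Omega\setminus F|$ elements
\begin{equation}\label{eq:list}
y_e(t),\qquad e\in\Omega\setminus F,\quad 0\le t<T.
\end{equation}
If they are algebraically independent over $L_F$, then by~\eqref{eq:rel} and $T\ge\ell/\sigma$ they form a transcendence basis of $L_\Omega/L_F$. Apply Lemma~\ref{lem:der} with $M'$ the field that they generate over $L_F$. We obtain $\partial M\subseteq M$, so $F=\Omega$, a contradiction.

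Otherwise, let $f$ be a nonzero polynomial over $L_F$, of least total degree, that vanishes at~\eqref{eq:list}. Let $F'\ne\emptyset$ be the set of edges occurring in $f$, and let $t_e<T$ be the latest time at which $e\in F'$ occurs. Put
\[
M_1=L_F\big(y_e(t):e\in F',\ t\le t_e+1\big)\subseteq M.
\]
Fix $e=(k,i)\in F'$, and apply $\partial_k\partial^i$ to the identity $f(y)=0$. The derivatives of the coefficients and the first derivatives of the arguments lie in $M_1$. Moreover $\partial_k\partial^iy_{e'}(t)=0$ unless $e'=e$. The chain rule therefore gives
\[
\frac{\partial f}{\partial y_e(t_e)}(y)\cdot y_e(t_e+2)\in M_1.
\]
The first factor lies in $M_1$, and it is nonzero because $f$ has least degree. Hence $y_e(t_e+2)\in M_1$ for every $e\in F'$. So $\partial M_1\subseteq M_1$, and $F'\subseteq F$. This is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
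For $r=\min\{n,m\}$, the entries $w_{ji}$ of $BV^\top$ are algebraically independent. Apply Proposition~\ref{prop:free} with $\ell=n$. Here $M=K_T$, and $L_\Omega=K$ by the proof of Theorem~\ref{thm:conn}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:basis}]
Put $B_0=X_0[:,\mathcal I]$. The preceding proof, applied to the subgraph, shows that $A$ and $B_0$ have entries in $K_T$. Every other column of $X_0$ is $B_0c_i$ with $c_i\in K^r$. Its data are $S_iA^tB_0c_i$, where $S_i$ selects its observed coordinates. The matrix obtained by stacking $S_iA^tB_0$ for $t\le T$ has generic rank $r$ when $(T+1)\deg i\ge r$, by~\cite[Appendix C]{Gong}. Hence $c_i\in K_T^r$, and $K_T=K$.
\end{proof}

\section{Proof of the main theorem}\label{app:low}

Throughout this appendix $G$ is connected.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $T=\Tl$, and fix a generic $V$. The map $(A,U)\mapsto(A,UV^\top)$ is an immersion, and its image meets the set where $D\Psi_T$ is injective. So the data, as functions of $(A,U)$, have transcendence degree $n(n+r)$. They are linearly equivalent to the functions
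\[
\sum_{j=1}^n\lambda_j^tp_{kj}\,b_j^\top u,\qquad k\in[n],\quad 0\le t\le T,
\]
where $u$ runs through a basis of $E_k$.

Given a subspace cut, choose this basis for $k\in R_a$ to extend a basis of $E_k\cap H_a$. All but $(T+1)c$ of the functions are then polynomials in the $\lambda_j$ and in the products $p_{kj}b_j^\top u$ with $k\in R_a$, $u\in H_a$. For fixed $j$ and $a$, these products are described by a rank-one matrix of size $|R_a|\times\dim H_a$, which has $|R_a|+\dim H_a-1$ parameters. Therefore
\[
n(n+r)\le n+n(n+r-1-\nu)+(T+1)c,
\]
that is, $n\nu\le(T+1)c$. Since $T$ is finite, $\beta>0$ and $T+1\ge n/\beta$.
\end{proof}

The upper bound needs a different argument from Proposition~\ref{prop:free}, because the derivations $\partial^i$ do not preserve the rank constraint. We use two known facts. The first is Lov\'asz's formula~\cite{Lov}; a complete proof for generic hyperplanes is in~\cite[Sections 5 and 7]{RW}.

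\begin{lemma}\label{lem:lovasz}
Let $(F_k)_{k\in R}$ be finitely many nonzero subspaces of $\C^r$. For a generic hyperplane $b^\perp=\{u:b^\top u=0\}$,
\[
\dim\sum_{k\in R}(F_k\cap b^\perp)=\min\sum_a\Big(\dim\sum_{k\in R_a}F_k-1\Big),
\]
where the minimum is over all partitions $\{R_a\}$ of $R$.
\end{lemma}

The second is a form of rank concentration~\cite{ASS,FSS,AFGS}. We include the short proof.

\begin{lemma}\label{lem:conc}
Let $\mathbf a=(a_1,\dots,a_q)$ be multivariate polynomials that are linearly independent over $\C$, and let $L$ be the field of rational functions. Then $L^q$ is spanned by the partial derivatives $D^\alpha\mathbf a$ that involve at most $\log_2q$ distinct variables.
\end{lemma}

\begin{proof}
The values of all derivatives at the origin span $\C^q$, so the derivatives span $L^q$. Order the multi-indices by degree and then lexicographically. Keep $\alpha$ if $D^\alpha\mathbf a$ is not in the $L$-span of the earlier derivatives. Exactly $q$ indices are kept. If $\alpha$ is discarded, then differentiating the linear relation shows that every index that is coordinatewise larger is discarded too. So a kept index with $j$ nonzero entries gives at least $2^j$ kept indices, and $2^j\le q$.
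\end{proof}

\begin{proposition}\label{prop:known}
Fix a generic $V$, let $1\le\ell<n$, and put $N=\lceil\ell/\beta\rceil+2\lfloor\log_2r\rfloor+2$. The functions
\[
\sum_{j=1}^\ell\lambda_j^tp_{kj}\,b_j^\top v_i,\qquad (k,i)\in\Omega,\quad 0\le t<N,
\]
have generic Jacobian rank $\ell(n+r)$ in the variables $(\lambda_j,p_j,b_j)_{j\le\ell}$.
\end{proposition}

\begin{proof}
Let $L$ be the field of rational functions in these variables. A subscript $L$ denotes extension of scalars. Put $t_0=\lceil\ell/\beta\rceil$ and $h=\lfloor\log_2r\rfloor+1$, so that $N=t_0+2h$.

Let $\cE=\bigoplus_kE_k$ be the external direct sum. For $\omega=(\omega_k)_k\in\cE_L[z]$, define
\[
\cJ_j\omega=\Big(\big(b_j^\top\omega_k(\lambda_j)\big)_{k},\ \sum_kp_{kj}\,\omega_k(\lambda_j),\ \sum_kp_{kj}\,b_j^\top\omega_k'(\lambda_j)\Big),
\]
where the prime denotes $d/dz$. Put $\cJ=(\cJ_j)_{j\le\ell}$ and $\cN=\ker\cJ$. For $u\in E_k$, the vector $\cJ(z^tu)$ is the gradient of $\sum_j\lambda_j^tp_{kj}b_j^\top u$. So the rank in question is $\dim_L\cJ(\cE_L[z]_{<N})$, where the last subscript bounds the degree.

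The formula for $\cJ_j$ shows that $\ker\cJ_j$ has three properties:
\begin{enumerate}[label=(\alph*)]
\item it is an $L[z]$-submodule;
\item it contains $(z-\lambda_j)^2\cE_L[z]$;
\item it is preserved by differentiation in any variable of another mode.
\end{enumerate}

\emph{Step 1: a dimension count.}
Call a subspace \emph{graded} if it has the form $\cF=\bigoplus_kF_k$ with complex subspaces $F_k\subseteq E_k$. Let $\cF\ne0$ be graded, and put $R=\{k:F_k\ne0\}$. By Hermite interpolation, the vectors $\omega(\lambda_j),\omega'(\lambda_j)\in\cF_L$ can be prescribed independently. The last entry of $\cJ_j\omega$ is then arbitrary, and the first entry has $|R|$ free coordinates. When the first entry vanishes, the second ranges over $\sum_k((F_k)_L\cap b_j^\perp)$. Hence
\[
\dim\cJ(\cF_L[z])=\ell\Big(1+|R|+\dim\sum_{k\in R}(F_k\cap b^\perp)\Big)\le\ell(n+r).
\]
By Lemma~\ref{lem:lovasz}, this dimension equals $\ell(n+r-\nu)$, where $\nu$ is the gain of a subspace cut with $H_a=\sum_{k\in R_a}F_k$. The cost of this cut is at most $\dim(\cE/\cF)$, so $\nu\le\dim(\cE/\cF)/\beta$. Taking $\cF=\cE$ gives
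\begin{equation}\label{eq:total}
\dim\cJ(\cE_L[z])=\ell(n+r).
\end{equation}
For every graded $\cF\ne\cE$ we also obtain
\begin{equation}\label{eq:excess}
\ell(n+r)-\dim\cJ(\cF_L[z])<(t_0+1)\dim(\cE/\cF).
\end{equation}
For $\cF\ne0$ this follows from the bound on $\nu$. For $\cF=0$ it follows from $\ell<n\le\dim\cE$ and the cut with $q=0$, which gives $n+r-1\le\dim\cE/\beta$.

Call a graded subspace $\cF$ \emph{saturated} if
\[
\cF_L[z]\subseteq\cE_L[z]_{<N}+\cN.
\]
The zero subspace is saturated. By~\eqref{eq:total}, it suffices to prove that $\cE$ is saturated. Let $\cF\ne\cE$ be saturated. We construct a strictly larger saturated subspace. A bar will denote reduction modulo $\cF_L[z]$.

\emph{Step 2: a homogeneous relation.}
By~\eqref{eq:excess}, the induced map
\[
(\cE/\cF)_L[z]_{\le t_0}\longrightarrow\cJ(\cE_L[z])\big/\cJ(\cF_L[z])
\]
has a nonzero kernel. So there is $\omega\in\cN$ with $\bar\omega\ne0$ and $\deg_z\bar\omega\le t_0$. Clearing denominators, we may assume that its coefficients are polynomials.

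The following commuting operations, for $\tau\in\C^\times$, preserve $\cN$, $\cF_L[z]$ and the degree in $z$:
\begin{itemize}
\item multiply $z$ and all $\lambda_j$ by $\tau$;
\item for one fixed $k$, multiply all variables $p_{kj}$ by $\tau$, and multiply the component $\omega_k$ by $\tau$.
\end{itemize}
We may therefore replace $\omega$ by one of its weight components with nonzero reduction. Then $\omega$ is homogeneous in $(z,\lambda)$. For each $k$ there is also an integer $\gamma_k$ such that, in the variables $p_{k1},\dots,p_{k\ell}$, the component $\omega_k$ is homogeneous of degree $\gamma_k-1$ and all other components are homogeneous of degree $\gamma_k$.

Let $Q_{k,t}\subseteq E_k/F_k$ be the complex span of all values taken by the coefficients of $z^t,z^{t+1},\dots$ in $\bar\omega_k$. Choose a basis $\mathcal B_k$ of $Q_{k,0}$ adapted to the flag $Q_{k,0}\supseteq Q_{k,1}\supseteq\cdots$. For $u\in\mathcal B_k$, let $t_u\le t_0$ be the largest $t$ with $u\in Q_{k,t}$. With $\mathcal B=\bigsqcup_k\mathcal B_k\neq\emptyset$, we have
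\[
\bar\omega=\sum_{u\in\mathcal B}\big(a_uz^{t_u}+\text{lower powers of }z\big)\,u.
\]
For fixed $k$, the polynomials $a_u$ with $u\in\mathcal B_k$ are linearly independent over $\C$. Indeed, those with $t_u=t$ are the coordinates of a function whose values span $Q_{k,t}/Q_{k,t+1}$. Those with different $t_u$ are homogeneous of different degrees in $\lambda$.

\emph{Step 3: differentiating the relation.}
Put $\mathbf a=(a_u)_{u\in\mathcal B}$. By Euler's identity,
\[
\mathbf a^{(k)}=\Big(\gamma_k-\sum_jp_{kj}\frac\partial{\partial p_{kj}}\Big)\mathbf a
\]
agrees with $\mathbf a$ on $\mathcal B_k$ and vanishes elsewhere. Since $|\mathcal B_k|\le r$, Lemma~\ref{lem:conc} shows that the derivatives of $\mathbf a^{(k)}$ involving at most $h-1$ variables span $L^{\mathcal B_k}$. By the Leibniz rule, each of them is an $L$-linear combination of derivatives of $\mathbf a$ involving at most $h$ variables. Hence these derivatives $D^\alpha\mathbf a$ span $L^{\mathcal B}$.

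For such an $\alpha$, let $J$ be the set of modes to which its variables belong. Then $|J|\le h$, and properties (a)--(c) give
\[
z^{2h-2|J|}\prod_{j\in J}(z-\lambda_j)^2\,D^\alpha\omega\in\cN.
\]
The reduction of this element is
\[
\sum_{u\in\mathcal B}\big((D^\alpha a_u)z^{t_u+2h}+\text{lower powers of }z\big)\,u.
\]
Let $\mathcal S=\spn_L\{z^tu:u\in\mathcal B,\ t<t_u+2h\}$. Taking linear combinations over $\alpha$, we find that
\[
z^{t_u+2h}u\in\mathcal S+\bar\cN\qquad\text{for every }u\in\mathcal B.
\]
Thus $\mathcal S+\bar\cN$ is closed under multiplication by $z$. It contains $\mathcal B$, so it contains $Q_L[z]$, where $Q=\bigoplus_kQ_{k,0}\ne0$. The elements of $\mathcal S$ have degree less than $N$, and $\cF$ is saturated. Hence the preimage of $Q$ in $\cE$ is saturated. It strictly contains $\cF$, as required.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
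The case $r=n$ follows from Theorem~\ref{thm:max}, so let $r<n$. In~\eqref{eq:modal}, take $b_1,\dots,b_r$ to be the standard basis of $\C^r$. Write the vector of data at time $t$ as $Y_1(t)+Y_2(t)$, where $Y_1$ is the sum over $j\le r$ and $Y_2$ is the sum over $j>r$. Divide the parameters into
\[
\xi=\big((\lambda_j,p_j)_{j\le r},V\big),\qquad\eta=(\lambda_j,p_j,b_j)_{j>r}.
\]
Then $Y_1$ depends only on $\xi$, and $Y_2$ only on $V$ and $\eta$. Put
\[
N_1=\lceil r/\sigma\rceil+1,\qquad N_2=\lceil(n-r)/\beta\rceil+2\lfloor\log_2r\rfloor+2.
\]

For $j\le r$, the $w_{ji}=V_{ij}$ are independent variables. By Proposition~\ref{prop:free} with $\ell=r$, the map $(Y_1(t))_{t<N_1}$ has generic rank $r(n+m)$ in $\xi$. By Proposition~\ref{prop:known} with $\ell=n-r$, the map $(Y_2(t))_{N_1\le t<N_1+N_2}$ has generic rank $(n-r)(n+r)$ in $\eta$. Here the shift in time is absorbed by the birational substitution $p_j\mapsto\lambda_j^{N_1}p_j$.

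For $\eps\ne0$ and $j>r$, replace $\lambda_j$ by $\eps^{-2}\lambda_j$ and $p_j$ by $\eps^{2N_1-1}p_j$. This multiplies $Y_2(t)$ by $\eps^{2(N_1-t)-1}$. Rescaling the data at times $t\ge N_1$, we obtain the map $\Phi_\eps(\xi,\eta)$ with components
\[
\begin{cases}
Y_1(t)+\eps^{2(N_1-t)-1}Y_2(t),&0\le t<N_1,\\
\eps^{2(t-N_1)+1}Y_1(t)+Y_2(t),&N_1\le t<N_1+N_2.
\end{cases}
\]
All displayed powers of $\eps$ are positive. At $\eps=0$ the Jacobian is block triangular, with generic rank at least
\[
r(n+m)+(n-r)(n+r)=d.
\]
So $\Phi_\eps$ has generic rank at least $d$ for small $\eps\ne0$. On the dense set where $P$ is invertible, $\Phi_\eps$ factors through $\Psi_{N_1+N_2-1}$. Therefore $\Tl\le N_1+N_2-1$. Theorem~\ref{thm:conn} gives $\Tg\le N_1+N_2$, which is~\eqref{eq:main}.

Finally, $\beta\le r$ gives $\lceil(n-r)/\beta\rceil\le n/\beta$ and $n/\beta\ge n/r$. Together with $\lceil r/\sigma\rceil\le r+1$, this proves the remaining assertions.
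\end{proof}

\section{Proofs for the measurement count}

The subspaces in a cut need not be spanned by vectors $v_i$. The next lemma lets us replace them, on average, by sets of trajectories.

For a subspace $H\subseteq\C^r$, put $c_k(H)=\dim E_k-\dim(E_k\cap H)$. Call an edge $(k,i)$ \emph{$H$-redundant} if
\begin{equation}\label{eq:red}
v_i\in H+\spn\{v_{i'}:i'<i,\ (k,i')\in\Omega\}.
\end{equation}
Exactly $c_k(H)$ edges at $k$ are not $H$-redundant. Let $I_l(H)$ be the set of trajectories $i$ that lie on an $H$-redundant edge $(k,i)$ with $c_k(H)<l$.

\begin{lemma}\label{lem:avg}
For generic $V$, every subspace $H$ of codimension $x\ge1$ satisfies
\[
\frac1x\sum_{l=1}^x|I_l(H)|\le\dim H.
\]
\end{lemma}

\begin{proof}
For $i\in I_x(H)$, choose an $H$-redundant edge $(k_i,i)$ for which $g_i=c_{k_i}(H)$ is least. Then $\sum_l|I_l(H)|=\sum_i(x-g_i)$.

Fix the discrete data $x$, $I_x(H)$, $(k_i)$ and $(g_i)$, and consider all pairs $(H,V)$ that realize them. Choose $H,v_1,\dots,v_m$ in this order. The subspace $H$ has $x(r-x)$ parameters. By~\eqref{eq:red}, each $v_i$ with $i\in I_x(H)$ lies in a subspace of dimension at most $r-x+g_i$ determined by the earlier choices. So these pairs form a constructible set of dimension at most
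\[
x(r-x)+mr-\sum_i(x-g_i).
\]
If $\sum_i(x-g_i)>x(r-x)$, its projection to the space of matrices $V$ is not dense. There are finitely many choices of the discrete data, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:beta}]
Fix a generic $V$ and a subspace cut. Since $\Delta\le r$, we have $\dim E_k=\deg k$. Let $n_0$ be the number of coordinates outside $\bigcup_aR_a$, and let $C_0\ge\delta n_0$ be the sum of their degrees. Then $c=C_0+C_1$ and $\nu=n_0+x$, where
\[
C_1=\sum_a\sum_{k\in R_a}c_k(H_a),\qquad x=r-1-\sum_a(\dim H_a-1).
\]
We must show that $\nu\le\big((1-\theta)/\delta+\theta/\sigma\big)c$. If $x\le0$, this follows from $\nu\le c/\delta$ and $\sigma\le\delta$.

Let $x\ge1$. Each $H_a$ has codimension $x_a\ge x$. Choose $l_a$ uniformly in $\{1,\dots,x_a\}$. Let $F$ consist, for all $a$, of the $H_a$-redundant edges at those $k\in R_a$ with $c_k(H_a)<l_a$. A given $k\in R_a$ fails this last condition with probability $c_k(H_a)/x_a$. Hence
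\[
\mathbb E\,|\Omega\setminus F|\le C_0+(1+\Delta/x)C_1.
\]
The edges of $F$ at $R_a$ have both ends in $R_a\cup I_{l_a}(H_a)$. Counting the edges of a spanning forest gives
\[
n+m-\kappa(F)\le\sum_a\big(|R_a|+|I_{l_a}(H_a)|-1\big).
\]
By Lemma~\ref{lem:avg}, the right side has expectation at most $n+r-1-\nu$. So $\mathbb E(\kappa(F)-1)\ge m-r+\nu$, and~\eqref{eq:sigma} yields
\[
\sigma(m-r+n_0+x)\le C_0+(1+\Delta/x)C_1.
\]
Multiply by $\mu/\sigma$, where $\mu=x/(x+m-r)$, and rearrange:
\[
\nu\le(1-\mu)n_0+\mu\,\frac{C_0}\sigma+\frac{x+\Delta}{x+m-r}\cdot\frac{C_1}\sigma.
\]
Since $x\le r$ and $\Delta\le m-r$, we have $\mu\le\frac{x+\Delta}{x+m-r}\le\theta\le1$. The claim now follows from $n_0\le C_0/\delta$ and $\sigma\le\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
The lower bound is the count $(T+1)s\ge d$. We have $1/\delta=n/s$ and $1/\sigma=(n+m)/s$, so Proposition~\ref{prop:beta} gives $1/\beta\le(n+r+\Delta)/s$. Therefore
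\[
\frac{n-r}\beta+\frac r\sigma\le\frac{d+(n-r)\Delta}{s}\le\frac ds+1.
\]
Substitute this in~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
We use Karger's sampling theorem~\cite{Kar}. Suppose that the edges of a graph with $N$ vertices and minimum cut $c$ are kept independently with probability $\rho$, and that $\eta=\sqrt{9\ln N/(\rho c)}\le1$. Then, with probability $1-O(1/N)$, every cut is within a factor $1\pm\eta$ of its expectation.

For $K_{n,m}$ we have $c=\min\{n,m\}$, so $\eta=o(1)$. With probability tending to one, $G$ is connected, $\delta$ and $\Delta$ are $(1+o(1))\rho m$, and $s=(1+o(1))\rho nm$. In particular, $\Delta\le r$.

A partition of the vertices into $q$ parts cuts at least $(q-1)nm/(n+m-1)$ edges of $K_{n,m}$. The number of edges that it cuts is half the sum of the cuts of its parts. Hence $\sigma=(1+o(1))s/(n+m)$. The computation in the proof of Corollary~\ref{cor:count} now holds up to a factor $1+o(1)$.
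\end{proof}

\end{document}
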